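# Two Neighbors Suffice: Jacobian Exchange under Arbitrary Heterogeneity in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning (DFL) slows down when clients hold differently distributed data. In NTK-DFL, each client pools Jacobians with its neighbors and trains through the resulting neural tangent kernel (NTK). Its observed round count barely changes with heterogeneity, which existing bounds do not explain. We analyze the algorithm for infinitely wide ReLU networks and the squared loss. Suppose that the pooled inputs have a density bounded above and below. With two random neighbors per round, NTK-DFL reaches the centralized NTK predictor in a number of rounds that is polynomial in the number of clients and only polylogarithmic in the sample size $N$. This holds for all labels and every division of the data into equal shares. Decentralized federated averaging can require $\Omega(N/\log N)$ rounds, however many local steps it takes. In fixed input dimension at least three, two neighbors are also necessary. In high dimension, one suffices.

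## 1. Introduction

Federated learning trains one model on data held by many clients. Federated averaging (McMahan et al., 2017) alternates local training with weight averaging, and DFedAvg (Sun et al., 2023) does the same over a peer-to-peer graph. Both suffer under heterogeneity. A client that holds a single class, for example, can fit its data without learning where that class ends.

Thompson et al. (2025) proposed NTK-DFL, in which neighbors exchange per-sample Jacobians over a graph that is redrawn in every round. In their experiments, moving from IID data to strong label skew raises the round count of DFedAvg from 18 to 83, but that of NTK-DFL only from 12 to 18. Their theorem does not explain this difference. It treats the update as an inexact gradient step, limits the total local training time to a constant, and retains the usual heterogeneity terms.

A neighborhood contains only a few clients, so its data can be almost as unrepresentative as the data of one client. This paper therefore asks: can pooling a bounded number of clients at a time overcome arbitrary heterogeneity, and how many are needed? Our contributions are as follows.

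1. For $M$ clients, $N$ samples and degree $\kappa\ge2$, NTK-DFL converges to the centralized predictor in $\mathrm{poly}(M/\kappa,\log N)\cdot\log(N/\varepsilon)$ rounds, even under an adversarial partition. The least NTK eigenvalue does not enter the rate. The main tool is an inequality that bounds the cost of interpolating all clients by the cost of interpolating three at a time.
2. On a two-class problem with label skew, DFedAvg needs $\Omega(N/\log N)$ rounds for every topology and every number of local steps. For fixed $M$, Jacobian exchange thus reduces a nearly linear round count to a polylogarithmic one.
3. Degree two is the exact threshold in every fixed dimension $p\ge3$. For bounded heterogeneity, we also determine the dependence on $M/\kappa$ up to logarithms. It is quadratic in fixed dimension and linear in high dimension.

## 2. Related Work

**NTK Analyses of Federated Learning.** Huang et al. (2021) prove linear convergence of federated averaging for wide ReLU networks. Their round bound is polynomial in $N$ and in the inverse of the least NTK eigenvalue. Liu et al. (2023) treat partial participation. Yue et al. (2022) introduce Jacobian exchange with a server and show that each round reduces the loss on the data pooled in that round. For the decentralized setting, Thompson et al. (2025) and Xia (2025) prove sublinear stationarity bounds with an additive approximation term. We know of no earlier bound for these algorithms that is polylogarithmic in $N$ under arbitrary heterogeneity.

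**Projection Methods.** With long local training, NTK-DFL combines projected consensus (Nedić et al., 2010) with the randomized block Kaczmarz method (Needell and Tropp, 2014). Such methods are known to be governed by the least eigenvalue of an expected projection (Gower and Richtárik, 2015). Our task is to bound that eigenvalue. Domain decomposition for kernel interpolation relies on carefully designed overlapping blocks (Beatson et al., 2000), whereas our blocks are arbitrary.

**Extension and Kernel Theory.** Our three-client inequality is inspired by the finiteness principle for Whitney's extension problem (Fefferman, 2005). That principle tests smooth interpolation on boundedly many points, with a bound that grows with the dimension. Ours tests three whole clients in every dimension, but it requires well-spread pooled data. The proof uses Whitney's blending of local polynomials and norming sets from scattered data approximation (Narcowich et al., 2005). In high dimension, we split the kernel by polynomial degree as in Ghorbani et al. (2021).

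## 3. NTK-Based Decentralized Learning in the Kernel Regime

### 3.1 Problem Statement

Each of $M$ clients holds a set $X_i$ of $n$ inputs. Let $X=\bigcup_iX_i$ and $N=Mn\ge3$. We use the squared loss and the infinite-width linearization of the network (Jacot et al., 2018), started from the zero function. Its $d_2\ge2$ outputs then evolve separately. We follow one of them, with arbitrary labels $y_x\in[-1,1]$.

**Notation.** The NTK is $\Theta$, normalized so that $\Theta(x,x)\le1$. Its Gram matrix on $X$ is $\mathbf H$, and its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|)$. In particular, $\sup_x|u(x)|\le\|u\|$.

For a set $S$ of clients, let $X_S=\bigcup_{i\in S}X_i$, and let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}\{\Theta(x,\cdot):x\in X_S\}$. Thus $\Pi_Sf$ is the function of least norm that agrees with $f$ on $X_S$. Let $V$ be the corresponding span for all of $X$. The goal is to compute the interpolant $f^\star\in V$ of all the labels, which is the limit of centralized training.

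### 3.2 The NTK-DFL Update

In each round, the clients are placed uniformly at random on the vertices of a $\kappa$-regular graph, independently of the past. This covers random regular graphs, rings and clusters. Let $S_i$ consist of client $i$ and its neighbors.

**Per-round Averaging.** Client $i$ forms $\tilde u_i=(\kappa+1)^{-1}\sum_{j\in S_i}u_j^{(k)}$.

**Weight Evolution.** Put $\Sigma_S=|X_S|^{-1}\sum_{x\in X_S}\Theta(x,\cdot)\otimes\Theta(x,\cdot)$. In function space, the update of Thompson et al. (2025) with step size $\eta\le1$ and $T$ timesteps is

$$u_i^{(k+1)}=\tilde u_i+\varphi(\Sigma_{S_i})(f^\star-\tilde u_i),\qquad \varphi(\lambda)=\frac{\eta\lambda}{d_2}\sum_{t=0}^{T-1}e^{-\eta t\lambda}.\tag{1}$$

Their rule of selecting the timestep of lowest loss picks the last one, because the linearized loss decreases. Summing the geometric series gives $0\preceq\varphi(\Sigma_S)\preceq\Pi_S$. It also gives $\varphi(\Sigma_S)\succeq\Pi_S/(2d_2)$ whenever

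$$\eta T\ge(\kappa+1)n/\lambda_{\min}(\mathbf H).\tag{2}$$

A large $T$ costs no communication, and $\varphi$ has a closed form. Each client holds $\kappa+1$ clients' Jacobians at a time and keeps only its weights between rounds.

**Final Averaging.** After $K$ rounds, the output is $\bar u^{(K)}=M^{-1}\sum_iu_i^{(K)}$.

## 4. Theoretical Analysis

**Definition 4.1** (Pooling gap). For a uniformly random set $S$ of $\kappa+1$ clients, let

$$\rho=\min_{0\ne f\in V}\ \mathbb E_S\|\Pi_Sf\|^2/\|f\|^2 .$$

**Assumption 4.2** (Heterogeneity). The inputs are independent, and those of client $i$ have law $\mu_i\le\Gamma\sigma$. Here $\sigma$ is the uniform distribution on the domain and $1\le\Gamma\le N$.

The client supports may be disjoint and irregular. If the pooled law $M^{-1}\sum_i\mu_i$ has density at most $c_1$, then $\Gamma\le c_1M$ always holds. Under label skew, $\Gamma\le c_1/\pi$, where $\pi$ is the smallest pooled class frequency. This bound does not depend on how skewed the clients' class proportions are.

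**Assumption 4.3** (Input regime). One of the following holds.

- **(F) Fixed dimension.** The domain is $[0,1]^p$, and $M^{-1}\sum_i\mu_i\ge c_0\sigma$. The space $\mathcal H$ is the Sobolev space $H^{(p+1)/2}$, with an equivalent norm.
- **(H) High dimension.** The domain is $\mathbb S^{d-1}$, with $N\le d^q$ for a fixed integer $q$ and $d$ sufficiently large. The kernel is $\sum_ja_j\langle x,x'\rangle^j$, where the $a_j\ge0$ do not depend on $d$ and infinitely many are positive.

Fully connected ReLU networks with biases satisfy both kernel conditions. Their NTK is a nonpolynomial series of the form in (H). On $\mathbb S^{d-1}$, its space is $H^{d/2}$ (Chen and Xu, 2021; Bietti and Bach, 2021). By the trace theorem, its restriction to a smoothly embedded $p$-dimensional cube is as in (F), so $p$ is the intrinsic dimension.

Constants $c,C$ depend only on $p$, $c_0$, $q$, the norm equivalence and $(a_j)$. In particular, they do not depend on $d$ in (H).

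**Theorem 4.4.** *Under Assumptions 4.2 and 4.3, with probability at least $1-1/N$ over the inputs,*

$$\frac1\rho\le\begin{cases}C\,(M/\kappa)^2\,\Gamma^{p+6}\log^4N&\text{in (F), for }\kappa\ge2,\\[2pt] C\,(M/\kappa)\,\Gamma^{6q+2}\log N&\text{in (H), for }\kappa\ge1.\end{cases}$$

*On the same event, the following holds for all labels and all $\varepsilon\in(0,1)$. If $T$ satisfies (2) and $K\ge Cd_2\rho^{-1}\log(N/\varepsilon)$, then*

$$\mathbb E\sup_x|\bar u^{(K)}(x)-f^\star(x)|^2\le\frac1M\sum_i\mathbb E\|u_i^{(K)}-f^\star\|^2\le\varepsilon .$$

**Corollary 4.5** (Adversarial partitions). *Under Assumption 4.3, let $X$ be an IID sample from a density with values in $[c_0,1/c_0]$. With probability at least $1-1/N$, the convergence statement holds simultaneously for all partitions of $X$ into $M$ equal parts, with*

$$1/\rho\le C(M/\kappa)^{p+8}\log^4N\ \text{ in (F), }\kappa\ge2,\qquad 1/\rho\le C(M/\kappa)^{6q+3}\log N\ \text{ in (H), }\kappa\ge1 .$$

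The convergence is uniform over the domain, so NTK-DFL recovers the centralized test predictions as well as the training labels. There is no error floor, and increasing $T$ carries no penalty.

No such result holds for general kernels. Give each client one point with label $1$, and let $\mathbf H=\mathbf I-(1-\epsilon)\mathbf 1\mathbf 1^\top/M$. Then $\|f^\star\|^2=M/\epsilon$, while $\|\Pi_Sf^\star\|^2\le M^2$ for every proper subset $S$. Hence $\rho\le M\epsilon$ even for $\kappa=M-2$.

The NTK behaves better because its functions are locally close to polynomials. Every small region has clients that determine these polynomials, and we call them anchors. Pooling two anchors shows that the polynomials of adjacent regions are compatible. Pooling any two clients with an anchor controls what remains at the finest scale. This is why three clients, or two neighbors, suffice.

## 5. Lower Bounds

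### 5.1 Comparison with Weight Exchange

Consider any method that starts from zero and repeats

$$u_i\leftarrow\tilde u_i+B_i(f^\star-\tilde u_i),\qquad 0\preceq B_i\preceq\Pi_{\{i\}},\tag{3}$$

where $\tilde u_i$ is a convex combination of the current models. The combinations and the $B_i$ may change in every round. This includes FedAvg and DFedAvg with any number of full-batch local steps of size at most one. It also includes FedProx (Li et al., 2020).

**Theorem 5.1.** *Let $M$ be even and $N$ sufficiently large. Cut the domain in half along the first coordinate. Let half of the clients sample uniformly from one side with label $+1$, and the others from the other side with label $-1$. With probability at least $1-1/N$, every method (3) satisfies, for $1\le K\le cN/\log N$,*

$$\frac1N\sum_{x\in X}\big(\bar u^{(K)}(x)-y_x\big)^2\ge\begin{cases}cK^{-1/p}&\text{in (F)},\\ c&\text{in (H), if }a_0>0.\end{cases}$$

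The ReLU NTK has $a_0>0$. This instance has $\Gamma=2$, so for fixed $M$, NTK-DFL solves it in $\mathrm{polylog}(N)\log(N/\varepsilon)$ rounds.

### 5.2 Dependence on the Degree

**Theorem 5.2.** *For any inputs with $\mathbf H$ invertible, there are nonzero labels such that $\mathbb E\|\bar u^{(K)}-f^\star\|\ge\|f^\star\|/2$ for every $T$ and all $K\le1/(4\rho)$. Moreover:*

1. *The gap always satisfies $\rho\le(\kappa+1)/M$.*
2. *In (F) with uniform IID inputs and fixed $M$, we have $\rho\le\frac{\kappa(\kappa+1)}{M(M-1)}+o(1)$ with probability tending to one as $n\to\infty$.*
3. *In (F) with $p\ge3$, $M=4$ and $\kappa=1$, for all large $n$ there are client laws with $\Gamma=4$ and $c_0=1/2$ such that $\rho\le Cn^{-1/(2p(p^2+p+1))}$ with probability at least $1/2$.*

Parts 1 and 2 show that both powers of $M/\kappa$ in Theorem 4.4 are optimal. Part 3 shows that one neighbor can require polynomially many rounds.

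## 6. Conclusion and Future Work

In the kernel regime, pooling Jacobians with two random neighbors makes the round count polylogarithmic in the sample size, however the data are divided. Local training followed by weight averaging cannot achieve this.

Several questions remain. We have not optimized the powers of $\Gamma$ and $\log N$, and we do not treat finite width or the cross-entropy loss. Theorem 5.1 does not cover control variates or momentum across rounds. Finally, we do not know whether some bounded degree suffices in fixed dimension without any assumption on the pooled inputs.

## Appendix A. Mathematical Analysis

We first relate $\rho$ to the round count. We then prove the three-block inequality in (F) and the two-block inequality in (H). The proofs of the theorems follow.

In Sections A.2 and A.3, the clients are merged into $G$ *blocks* by a rule that does not depend on the sample. Each block has between $n_0$ and $2n_0$ points. In those sections, the subscripts of $X_i$ and $\Pi_{ij}$ refer to blocks, and they may repeat.

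### A.1 From the Gap to the Round Count

**Lemma A.1.** *Let $\Phi_k=M^{-1}\sum_i\|u_i^{(k)}-f^\star\|^2$.*

*(a) Under (2), $\mathbb E\Phi_{k+1}\le(1-\rho/(8d_2))\,\mathbb E\Phi_k$.*

*(b) For every $T$, $\mathbb E\|\bar u^{(K)}\|^2\le K\,\mathbb E_S\|\Pi_Sf^\star\|^2$.*

**Proof.** (a) Condition on the past and put $e_i=u_i^{(k)}-f^\star\in V$. Let $\bar e$ be the mean of the $e_i$, let $e_S$ be their mean over $S$, and let $v=\Phi_k-\|\bar e\|^2$. For a uniformly random $i$, the set $S_i$ is a uniformly random set of $\kappa+1\ge2$ clients. Hence $\mathbb Ee_S=\bar e$ and $\mathbb E\|e_S-\bar e\|^2\le v/2$.

Put $\gamma=1/(2d_2)$. The operator bounds on $\varphi(\Sigma_S)$ give

$$\|(I-\varphi(\Sigma_S))e_S\|^2\le\|e_S\|^2-\gamma\|\Pi_Se_S\|^2 .$$

Young's inequality gives $\|\Pi_Se_S\|^2\ge\frac13\|\Pi_S\bar e\|^2-\frac12\|e_S-\bar e\|^2$. Therefore

$$\mathbb E\Phi_{k+1}\le(1-\gamma\rho/3)\|\bar e\|^2+\tfrac34v\le(1-\gamma\rho/4)\Phi_k .$$

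(b) If $0\preceq B\preceq\Pi_S$, convexity of the square in an eigenbasis of $B$ gives

$$\|(I-B)u+Bf\|^2\le\langle u,(I-B)u\rangle+\langle f,Bf\rangle\le\|u\|^2+\|\Pi_Sf\|^2.\tag{4}$$

Averaging over a regular graph does not increase $\sum_i\|u_i\|^2$. Sum (4) over clients and rounds. ∎

### A.2 Fixed Dimension

Put $s=(p+1)/2$ and $m=\lceil p/2\rceil$. Polynomials in this section have degree at most $m$, and $|x-x'|$ is the maximum norm.

Let $\mathcal D_l$ be the set of dyadic subcubes of $[0,1]^p$ of side $2^{-l}$. Write $\ell_Q$ for the side of $Q$ and $Q^*=5Q\cap[0,1]^p$, where $5Q$ is the concentric dilate. At each level, fix smooth functions $\chi_Q\ge0$ that sum to one on $[0,1]^p$, are supported in $\frac32Q$, and satisfy $|\partial^\beta\chi_Q|\le C_\beta\ell_Q^{-|\beta|}$. Define

$$\|g\|_Q=\ell_Q^{-1/2}\sup_{Q^*}|g|+\sup_{x\ne x'\in Q^*}\frac{|g(x)-g(x')|}{|x-x'|^{1/2}},\qquad \omega(g,Q)=\min_P\|g-P\|_Q .$$

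An *atom* of height $\lambda$ at $Q$ is a smooth function on $\mathbb R^p$ that is supported in $5Q$ and whose derivatives of order $j\le p+1$ are bounded by $\lambda\ell_Q^{-j}$. The next lemma collects standard facts.

**Lemma A.2.** *(a) For every level $l$, $\sum_{Q\in\mathcal D_l}\omega(g,Q)^2\le C\|g\|^2$.*

*(b) A finite sum of atoms, one per cube and with heights $\lambda_Q$, has squared norm at most $C\sum_Q\lambda_Q^2/\ell_Q$.*

*(c) Suppose each point $x$ of a finite set is at distance at least $\varrho_x\in(0,1]$ from the others. For any values $z_x$, some function equals $z_x$ within distance $\varrho_x/4$ of each $x$, vanishes outside the balls of radius $\varrho_x/2$, and has squared norm at most $C\sum_xz_x^2/\varrho_x$.*

**Proof.** (a) Since $s-p/2=1/2$, the space $H^s$ embeds in $C^{0,1/2}$. On a box, the Bramble–Hilbert lemma bounds the $H^s$ distance to the polynomials by the top-order seminorm. This also holds for fractional $s$ (Dupont and Scott, 1980). Scaling gives $\omega(g,Q)\le C|g|_{H^s(Q^*)}$. The boxes $Q^*$ have bounded overlap, so the squares sum to at most $C\|g\|^2$.

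(b) Let $g_l$ be the sum of the atoms of level $l$, and put $b_l^2=2^l\sum_{Q\in\mathcal D_l}\lambda_Q^2$. Bounded overlap gives $\|g_l\|_{L^2}\le C2^{-ls}b_l$ and $\|g_l\|_{H^{2s}}\le C2^{ls}b_l$ on $\mathbb R^p$. For $l\le l'$, it follows that $|\langle g_l,g_{l'}\rangle_{H^s}|\le C2^{-(l'-l)s}b_lb_{l'}$. Sum over $l$ and $l'$.

(c) Use disjoint rescaled bumps. The bump at $x$ is an atom of height $C|z_x|$ at a cube containing $x$ with side in $(\varrho_x/2,\varrho_x]$. Each cube receives boundedly many bumps, so (b) applies. ∎

Let $r=2^{-J}$ be the smallest dyadic side with $n_0r^p\ge C_1\log N$, for a large constant $C_1$. If there is none, set $r=1$ and call this the *small case*. Let $h$ be the largest dyadic side with $h^p\le1/N$. Then $h\le r/2$ and $r/h\le CG\log N$. Put

$$A=(C\Gamma)^m,\qquad\alpha=c_0/(4\Gamma),\qquad b=C\Gamma\log N .$$

Block $a$ *anchors* $Q$ if $\max_Q|P|\le A\max_{X_a\cap Q}|P|$ for every polynomial $P$.

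**Lemma A.3.** *With probability at least $1-N^{-2}$, the following hold.*

*(a) Outside the small case, every dyadic cube of side at least $r$ has at least $\alpha G$ anchors.*

*(b) If $\ell_Q=r$, then $Q^*$ contains at most $b$ points of each block. If $\ell_Q=h$, then $Q^*$ contains at most $b$ points in total.*

**Proof.** The expected counts in (b) are at most $C\Gamma\log N$, so (b) follows from Chernoff's bound and a union bound.

For (a), let $\nu_a(Z)=\mathbb E|X_a\cap Z|$. Then $\nu_a\le2n_0\Gamma\sigma$ and $\sum_a\nu_a\ge c_0Gn_0\sigma$. Hence at least $\alpha G$ blocks satisfy $\nu_a(Q)\ge c_0n_0\sigma(Q)/2$. Fix one of them.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, if $\max_Q|P|=1$, then

$$\sigma\{x\in Q:|P(x)|\le t\}\le4p\,t^{1/m}\sigma(Q).\tag{5}$$

Take $t=(c_0/(32p\Gamma))^m$. Then $\{x\in Q:|P(x)|>t\}$ has $\nu_a$-measure at least $c_0n_0\sigma(Q)/4$. The block misses this set with probability at most $N^{-c_0C_1/4}$.

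The normalized polynomials have a $t/2$-net in the supremum norm of size at most $N^C$, because $\Gamma\le N$. A union bound over the net, the cubes and the blocks proves (a) with $A=2/t$. ∎

**Lemma A.4** (Three-block inequality). *If the conclusions of Lemma A.3 hold, then every $f\in V$ satisfies*

$$\|f\|^2\le CG^2\,\Gamma^{p+6}\log^4N\cdot\mathcal E,\qquad \mathcal E=G^{-3}\sum_{i,j,a}\|\Pi_{ija}f\|^2 .$$

**Proof.** Write $g_{ija}=\Pi_{ija}f$. Since $f$ has least norm among the functions with its values on $X$, it suffices to construct one such function within the bound. In the small case, skip Steps 1 and 2 and set $F=0$.

*Step 1: local fits.* For an anchor $a$ of $Q$, let $P_{Q,a}$ minimize $\max_{X_a\cap Q}|f-P|$. Suppose that $Q'\subset Q^*$ has side $\ell_Q$ or $\ell_Q/2$, that $a$ anchors $Q'$, and that $g=f$ on $X_a$. We claim that

$$\|g-P_{Q',a}\|_Q\le CA\,\omega(g,Q).\tag{6}$$

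Let $R$ attain $\omega=\omega(g,Q)$. On $X_a\cap Q'$, the polynomial $R$ is within $\ell_Q^{1/2}\omega$ of $f$, and hence so is $P_{Q',a}$. The anchor property gives $\max_{Q'}|R-P_{Q',a}|\le2A\ell_Q^{1/2}\omega$. Scaling and the equivalence of norms on polynomials give $\|R-P_{Q',a}\|_Q\le CA\omega$. This proves (6).

*Step 2: blending.* Let $P_Q$ be the mean of $P_{Q,a}$ over the anchors of $Q$. Put $F_l=\sum_{Q\in\mathcal D_l}\chi_QP_Q$ and $F=F_J$. On $[0,1]^p$,

$$F_{l+1}-F_l=\sum_{Q\in\mathcal D_l}\ \sum_{Q'\in\mathcal D_{l+1}}\chi_Q\chi_{Q'}(P_{Q'}-P_Q),$$

and only cubes $Q'\subset Q^*$ contribute.

Let $a$ anchor $Q$ and let $a'$ anchor $Q'$. Applying (6) twice with $g=g_{aa'j}$ gives $\|P_{Q,a}-P_{Q',a'}\|_Q\le CA\,\omega(g_{aa'j},Q)$ for every $j$. Average over $a$, $a'$ and $j$. The inner sum above is then an atom at $Q$ whose height satisfies

$$\lambda_Q^2/\ell_Q\le CA^2\alpha^{-2}G^{-3}\sum_{i,j,a}\omega(g_{ija},Q)^2 .$$

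For the unit cube, comparison with the zero polynomial gives $\max_Q|P_{Q,a}|\le2A\|g_{ija}\|$ for all $i,j$. Hence $\|F_0\|^2\le CA^2\alpha^{-1}\mathcal E$. There are $O(\log N)$ levels, so Lemma A.2(a) and (b) give

$$\|F\|^2\le CA^2\alpha^{-2}\log N\cdot\mathcal E.\tag{7}$$

*Step 3: the residual.* Let $z=f-F$ on $X$. Fix a cube $Q$ of side $r$ and blocks $i,j$. Consider

$$\zeta=\sum_{Q'\in\mathcal D_J,\ Q'\subset Q^*}\chi_{Q'}\cdot\operatorname*{mean}_{a\text{ anchors }Q'}\big(g_{ija}-P_{Q',a}\big).$$

This function equals $z$ on $(X_i\cup X_j)\cap3Q$. Multiplication by $\chi_{Q'}$ is bounded in $\|\cdot\|_Q$, so (6) gives

$$\|\zeta\|_Q^2\le\frac{CA^2}{\alpha G}\sum_a\omega(g_{ija},Q)^2 .$$

The left side dominates $z(x)^2/r$ for each $x\in X_i\cap Q$, whatever $j$ is. Average over $j$, sum over $x$, $i$ and $Q$, and use Lemmas A.2(a) and A.3(b). This gives

$$\frac1r\sum_{x\in X}z(x)^2\le CbA^2\alpha^{-1}G\,\mathcal E.\tag{8}$$

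The left side also dominates the squared Hölder quotient of each of the at most $b^2$ pairs $x\in X_i\cap Q$, $x'\in X_j\cap3Q$. Summing over these pairs and over $i$, $j$ and $Q$ gives

$$\sum_{\substack{x,x'\in X\\0<|x-x'|\le r}}\frac{|z(x)-z(x')|^2}{|x-x'|}\le Cb^2A^2\alpha^{-1}G^2\,\mathcal E.\tag{9}$$

In the small case, $Q$ is the unit cube. Then (8) and (9) follow in the same way with $\zeta=G^{-1}\sum_ag_{ija}$, since $\|g\|_Q\le C\|g\|$.

*Step 4: interpolating the residual.* For a cube $Q$ of side $h$, let $Y=X\cap\{\chi_Q\ne0\}$. This set has at most $b$ points. If it is nonempty, choose a root $x_Q\in Y$ and a minimum spanning tree of $Y$.

For an edge $e$ of the tree, let $|e|\le3h/2\le r$ be its length. Let $z_e$ be the increment of $z$ along $e$, directed away from the root, and let $Y_e$ be the subtree beyond $e$. On $Y$,

$$z=z(x_Q)+\sum_ez_e\mathbf 1_{Y_e}.$$

Minimality of the tree implies that $Y_e$ and $Y\setminus Y_e$ are at distance at least $|e|$.

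Take the dyadic level with side in $(|e|/4,|e|/2]$. Let $\psi_e$ be the sum of those $\chi_{Q'}$ of this level that do not vanish identically on $Y_e$. There are at most $Cb$ of them. Their supports have diameter less than $|e|$, so $\psi_e=\mathbf 1_{Y_e}$ on $Y$. Consequently

$$Z=\sum_Q\chi_Q\Big(z(x_Q)+\sum_ez_e\psi_e\Big)$$

equals $z$ on $X$.

Each term $z_e\chi_Q\chi_{Q'}$ is an atom of height $C|z_e|$ at $Q'$. Each edge produces at most $Cb$ atoms, and each cube receives at most $Cb$ nonzero atoms. A given point or pair serves as a root or an edge for boundedly many $Q$. Lemma A.2(b) and the Cauchy–Schwarz inequality therefore give

$$\|Z\|^2\le\frac Ch\sum_xz(x)^2+Cb^2\sum_{0<|x-x'|\le r}\frac{|z(x)-z(x')|^2}{|x-x'|}.$$

By (8), (9) and $r/h\le CG\log N$, this is at most $Cb^4A^2\alpha^{-1}G^2\mathcal E$. The function $F+Z$ agrees with $f$ on $X$. Combining the last bound with (7) and $A^2\le C\Gamma^{p+1}$ completes the proof. ∎

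### A.3 High Dimension

Let $L_j$ be the dimension of the space of spherical harmonics of degree $j$. It is nondecreasing in $j$. Put $D_j=L_0+\dots+L_j$ and $D_{-1}=0$.

In this section, $m\ge-1$ is the largest integer with $C_1D_m\log N\le n_0$. For large $d$ we have $m\le q$. Expanding in spherical harmonics, write $u\in\mathcal H$ as $u=P+v$, where $P$ collects the degrees at most $m$. This splitting is orthogonal in $\mathcal H$, so $\|v\|\le\|u\|$. Let $\|\cdot\|_2$ be the norm of $L^2(\sigma)$.

**Lemma A.5.** *Let $Y$ consist of between $n_0$ and $2n_0$ independent points, each with law at most $\Gamma\sigma$. With probability at least $1-N^{-4}$, all such $v$ and all polynomials $P$ of degree at most $m$ satisfy*

$$\sum_Yv^2\le C\Gamma\log N\,\|v\|^2,\qquad c\,\Gamma^{-6q}n_0\|P\|_2^2\le\sum_YP^2\le C\Gamma n_0\|P\|_2^2 .$$

**Proof.** *Upper bounds.* Let $\phi_x$ be independent vectors of norm at most one, and put $\Lambda=\sum_x\mathbb E\,\phi_x\otimes\phi_x$. The intrinsic-dimension matrix Chernoff bound (Tropp, 2015, Chapter 7) gives

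$$\Pr\Big(\Big\|\sum_x\phi_x\otimes\phi_x\Big\|\ge t\Big)\le\frac{\operatorname{tr}(e^{(e-1)\Lambda}-I)}{e^t-1}.$$

It extends to Hilbert spaces by finite-rank truncation. Since $\operatorname{tr}\Lambda\le2N$, the norm is at most $2\|\Lambda\|+C\log N$ with probability at least $1-N^{-5}$.

First let $\phi_x$ be the part of $\Theta(x,\cdot)$ of degree above $m$. The kernel has trace at most one, so its eigenvalue in degree $j$ is at most $1/L_j$. By the maximality of $m$, we get $\|\Lambda\|\le2n_0\Gamma/L_{m+1}\le C\Gamma\log N$. This proves the first bound.

Next let $\phi_x$ be the vector of orthonormal harmonics of degree at most $m$, divided by $\sqrt{D_m}$. Then $\|\Lambda\|\le2n_0\Gamma/D_m$. Since $D_m\log N\le n_0$, this proves the last bound.

*Lower bound.* This is trivial for $m\le0$. For $m\ge1$ and $0<\delta<1$, we claim that

$$\sigma\{|P|<c\,\delta^{3m}\|P\|_2\}\le\delta.\tag{10}$$

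The first $d-2$ coordinates $\xi$ of a uniform point on the sphere are uniform in a ball. Given $\xi$, the last two coordinates are uniform on a circle. The conditional mean $R(\xi)=\mathbb E[P^2\mid\xi]$ is a polynomial of degree at most $2m$. The inequality of Carbery and Wright (2001) gives $\Pr(R\le t\,\mathbb ER)\le Cm\,t^{1/(2m)}$. Hence $R\ge c\delta^{2m}\|P\|_2^2$ except with probability $\delta/2$.

On each circle, $P$ is a trigonometric polynomial of degree at most $m$. Its modulus is a constant times a product of at most $2m$ factors $|e^{i\theta}-\zeta|$. Each factor is at least $c\delta$ times its maximum outside a fraction $\delta/(4m)$ of the circle. So $|P|\ge c\delta^{2m}\sqrt R$ outside a fraction $\delta/2$ of the circle. This proves (10).

Take $\delta=1/(2\Gamma)$. Each point of $Y$ then lies in the set (10) with probability at most $1/2$. These sets form a class of VC dimension at most $CD_m$. By symmetrization, the expected uniform deviation of their empirical frequencies is at most $C\sqrt{D_m/n_0}\le1/8$. By bounded differences, the deviation exceeds $1/4$ with probability at most $e^{-cn_0}\le N^{-5}$. Thus, for every $P$, at least a quarter of $Y$ lies outside the set (10). ∎

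**Lemma A.6** (Two-block inequality). *With probability at least $1-N^{-2}$, we have $\lambda_{\min}(\mathbf H)\ge c$, and every $f\in V$ satisfies*

$$\|f\|^2\le CG\,\Gamma^{6q+2}\log N\cdot G^{-2}\sum_{i,j}\|\Pi_{ij}f\|^2 .$$

**Proof.** Two inputs satisfy $|\langle x,x'\rangle|>d^{-1/3}$ with probability at most $2\Gamma e^{-d^{1/3}/2}$. For large $d$, no pair does so, except with probability $N^{-3}$. Fix $j>3q$ with $a_j>0$. The matrix $(\langle x,x'\rangle^j)$ has unit diagonal and absolute off-diagonal row sums at most $d^{q-j/3}\le1/2$. The other terms of the series are positive semidefinite, so $\mathbf H\succeq(a_j/2)\mathbf I$.

Assume Lemma A.5 for every block. If $u=P+v$ vanishes on $X_i$, then

$$c\,\Gamma^{-6q}n_0\|P\|_2^2\le\sum_{X_i}P^2=\sum_{X_i}v^2\le C\Gamma\log N\,\|u\|^2 .$$

It follows that $\sum_{X_j}u^2\le B\|u\|^2$ for every $j$, where $B=C\Gamma^{6q+2}\log N$.

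Apply this to $\Pi_{ij}f-\Pi_if$. This function vanishes on $X_i$, agrees with $f-\Pi_if$ on $X_j$, and has norm at most $\|\Pi_{ij}f\|$. Since $f-\Pi_if\in V$,

$$\lambda_{\min}(\mathbf H)\,\|f-\Pi_if\|^2\le\sum_j\sum_{X_j}(f-\Pi_if)^2\le B\sum_j\|\Pi_{ij}f\|^2 .$$

Finally, $\|f\|^2=\|\Pi_if\|^2+\|f-\Pi_if\|^2$ and $\|\Pi_if\|\le\|\Pi_{ij}f\|$. Average over $i$. ∎

### A.4 Proofs of the Upper Bounds

**Proof of Theorem 4.4.** Let $\tau=3$ in (F) and $\tau=2$ in (H). Divide the clients uniformly at random into

$$G=\big\lceil M/\lfloor(\kappa+1)/\tau\rfloor\big\rceil\le6M/\kappa$$

groups whose sizes differ by at most one. Each fixed grouping satisfies the inequality of Lemma A.4 or A.6 with probability at least $1-N^{-2}$. By Markov's inequality, at least half of the groupings satisfy it, with probability at least $1-2N^{-2}$ over the inputs.

The union of $\tau$ randomly chosen groups has at most $\kappa+1$ clients, and it is uniformly distributed given its size. It can therefore be enlarged to a uniform set $S$ of $\kappa+1$ clients. Enlarging a set only increases the norm of the projection. Averaging over the groupings gives the stated bounds on $1/\rho$.

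In (F), all inputs are $N^{-5}$-separated with probability at least $1-N^{-2}$. Lemma A.2(c) then gives $\lambda_{\min}(\mathbf H)\ge cN^{-5}$. In (H), Lemma A.6 gives more. In both cases $\Phi_0=\|f^\star\|^2\le N/\lambda_{\min}(\mathbf H)\le CN^6$. Lemma A.1(a) and Jensen's inequality complete the proof. ∎

**Proof of Corollary 4.5.** We verify the conclusions of Lemmas A.3 and A.5 for all divisions into $G$ blocks at once, with $\Gamma$ replaced by $CG$. The rest of the proof is unchanged.

We use the relative deviation bound (Vapnik, 1998). For an IID sample from $\mu$ and a class of VC dimension $D$, with probability at least $1-N^{-5}$, every set $Z$ in the class satisfies $|X\cap Z|\le2N\mu(Z)+CD\log N$.

In (F), Chernoff's bound shows that every dyadic cube of side at least $r$ contains at least $c_0N\sigma(Q)/2$ points. Some block holds a $1/G$ fraction of them. Take $t=(c/G)^m$ in (5). Every sublevel set in (5) then contains at most $c_0N\sigma(Q)/(8G)+C\log N$ points, which is fewer than that block holds when $C_1$ is large. So the block anchors $Q$ with $A=1/t$. The counts in Lemma A.3(b) hold for $X$ as a whole with $b=CG\log N$.

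In (H), apply the two Chernoff arguments of Lemma A.5 to all of $X$. They give the upper bounds for every block. For the lower bound, take $\delta=c/G$ in (10). Every such set contains at most $n_0/4+CD_m\log N\le n_0/2$ points. Hence every block has at least $n_0/2$ points outside it. ∎

### A.5 Proofs of the Lower Bounds

**Proof of Theorem 5.1.** Each client is fitted by a constant $\pm1$, so $\|\Pi_{\{i\}}f^\star\|\le\|1\|\le C$. By (4), $\max_i\|u_i\|^2$ grows by at most $C$ per round. Thus $u=\bar u^{(K)}$ satisfies $\|u\|^2\le CK$. We show that every such function has large training error.

*Regime (H).* Apply Lemma A.5 to each of the two classes with $n_0=N/2$ and $\Gamma=2$. For large $N$ we have $m\ge0$. Write $u=P+v$. One of $P-1$ and $P+1$ has $L^2$ norm at least one. On the corresponding class,

$$\Big(\sum_x(u(x)-y_x)^2\Big)^{1/2}\ge c\sqrt N-C\sqrt{K\log N}.$$

This proves the claim.

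*Regime (F).* Consider the dyadic cubes $Q$ that lie within one half and have $N\sigma(Q)\ge C\log N$. By the scalar and matrix Chernoff bounds, with probability at least $1-1/N$, each of them contains at most $2N\sigma(Q)$ points and satisfies

$$\sum_{X\cap Q}P^2\ge cN\sigma(Q)\max_QP^2$$

for all polynomials of degree at most $\lceil p/2\rceil$.

Choose a dyadic side $\ell$ comparable to a small constant times $K^{-1/p}$. Cubes of this side are among those above, because $K\le cN/\log N$. There are $\ell^{1-p}$ pairs $Q,Q'$ of them that share a face on the class boundary.

Suppose $\omega(u,Q)\le c'\ell^{-1/2}$ for a small constant $c'$. Then $u$ is within $c'$ of one polynomial $R$ on $Q\cup Q'$. At a point of the common face, $|R-1|\ge1$ or $|R+1|\ge1$. Hence this pair contributes at least $cN\ell^p$ to the squared error.

By Lemma A.2(a), the supposition fails for at most $CK\ell\le\ell^{1-p}/2$ pairs. The mean squared error is therefore at least $c\ell$. ∎

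**Proof of Theorem 5.2.** Let $f^\star$ attain the minimum in Definition 4.1, rescaled so that its labels lie in $[-1,1]$. Lemma A.1(b) gives $\mathbb E\|\bar u^{(K)}\|\le\|f^\star\|/2$ for $K\le1/(4\rho)$. This proves the first claim.

*Part 1.* The operator $\mathbb E\Pi_S$ has trace $(\kappa+1)n$ on the $N$-dimensional space $V$.

*Part 2.* By the second moment method, with probability tending to one, some $x\in X_1$ and $x'\in X_2$ are within distance $n^{-1.9/p}$. By the first moment method, with probability tending to one, no three inputs have diameter at most $2n^{-1.6/p}$.

Give $x$ the label $1$ and all other inputs the label $0$. The Hölder embedding gives $\|f^\star\|^2\ge cn^{1.9/p}$. Unless $S$ contains both clients $1$ and $2$, a single bump gives $\|\Pi_Sf^\star\|^2\le Cn^{1.6/p}$. The set $S$ contains both with probability $\kappa(\kappa+1)/(M(M-1))$.

*Part 3.* We construct labels that every pair of clients can fit cheaply, although clients $1$, $2$ and $3$ together cannot. Put $h=n^{-1/p}$, $t=h^{1/(2p^2+2p+2)}$, and

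$$\delta=th,\qquad w=t^{p+1}h,\qquad\Delta=t^{-2p}h .$$

Place $L\asymp\Delta^{1-p}$ *sites* on a grid of spacing $\Delta$ in $\{1/2\}\times[1/3,2/3]^{p-1}$. At each site $a$, the *first plate* is $a+[0,w]\times[0,\delta]^{p-1}$. The *second plate* is its translate by $2\delta e_1$.

Client $1$ has density one on the first plates, and client $2$ has density one on the second plates. Their remaining mass is uniform on $\{x_1<1/4\}$. Clients $3$ and $4$ are uniform on the cube. The expected number of points that a plate receives from its own client is $\theta=nw\delta^{p-1}=t^{2p}$.

Call a site *active* if both plates receive a point from their own clients. Label the points of clients $1$ and $2$ at active sites by $x_1-1/2$, and label all other points $0$. Put $W=\theta^2L\delta$. Since $p\ge3$,

$$W\asymp t^{2p^2+2p+1}h^{2-p}\ge1/t .$$

*The global cost.* The events that different sites are active are negatively correlated. By Chebyshev's inequality, at least $c\theta^2L$ sites are active with probability tending to one.

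Apply Lemma A.3 to the single block $X_3$. With probability tending to one, it anchors every dyadic cube of side $r\asymp h(\log n)^{1/p}$, with constant $A$. Since $f^\star$ vanishes on $X_3$, inequality (6) gives $\|f^\star\|_Q\le C\omega(f^\star,Q)$ for these cubes.

An active site has two points within distance $3\delta$ whose labels differ by at least $\delta$. Its cube therefore satisfies $\omega(f^\star,Q)^2\ge c\delta$. Different sites lie in different cubes, because $\delta\ll r\ll\Delta$. Lemma A.2(a) gives $\|f^\star\|^2\ge cW$.

*The cost for a pair $S$.* For $x\in X_S$, let $\varrho_x$ be the distance to the nearest other point of $X_S$, capped at $h$. Since $\Pr(\varrho_x<\epsilon\mid x)\le Cn\epsilon^p$ for $\epsilon\le h$, we have $\mathbb E[1/\varrho_x\mid x]\le C/h$.

Suppose first that $S\ne\{1,2\}$. Given $X_S$, a plate point of $X_S$ has a nonzero label with probability at most $\theta$. Lemma A.2(c) gives

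$$\mathbb E\|\Pi_Sf^\star\|^2\le C\theta^2L\delta^2/h=CtW .$$

Now let $S=\{1,2\}$. Start from a fixed smooth function that vanishes for $x_1\le1/4$ and equals $x_1-1/2$ for $x_1\ge1/3$. It fits $X_S$ except at the sites where exactly one plate is occupied. Where only the second plate is occupied, subtract a bump of height $2\delta$ and radius $\Delta/2$. The remaining errors are at most $w$ and occur only at plate points. Remove them with bumps of radius $\varrho_x/2$. Lemma A.2(c) gives

$$\mathbb E\|\Pi_Sf^\star\|^2\le C\big(1+\theta L\delta^2/\Delta+\theta Lw^2/h\big)=C(1+2tW)\le C'tW .$$

By Markov's inequality, $\mathbb E_S\|\Pi_Sf^\star\|^2\le CtW$ with probability at least $0.9$ over the inputs. Together with $\|f^\star\|^2\ge cW$, this gives $\rho\le Ct$ with probability at least $1/2$ for large $n$. ∎
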